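\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bag}{\mathbf{A}}
\newcommand{\Deg}{\operatorname{Deg}_S}
\newcommand{\slk}{\operatorname{sl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sn}[1]{\|#1\|_\Sigma}

\title{Computing Contractive Modular Semantics with\\ Sum or Product Aggregation in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular semantics evaluate weighted bipolar argumentation graphs by iterating an update function. Potyka showed that the iteration converges if a product $\lambda$ of Lipschitz constants is smaller than $1$, and that about $\log(1/\epsilon)/(1-\lambda)$ passes over the graph give accuracy $\epsilon$. Recent algorithms for general contractions take time polynomial in the size of the graph, $\log(1/\epsilon)$ and $\log(1/(1-\lambda))$. For sum or product aggregation and arbitrary Lipschitz-continuous influence functions, we obtain a nearly linear bound: with $n$ arguments and $m$ edges, an expected number of $(n+m)\log^{O(1)}\frac{n}{(1-\lambda)\epsilon}$ arithmetic operations suffices. This covers DF-QuAD, the Euler-based semantics and the quadratic energy model. The condition $\lambda<1$ can be weakened to a spectral condition on edgewise Lipschitz constants, with a condition number in place of $1/(1-\lambda)$. In that form, the result holds for every aggregation function on graphs of bounded indegree. Our algorithm smooths the semantics and solves a polylogarithmic number of sparse linear systems. For top aggregation, we show that approximating the strength values is P-hard even if $1/(1-\lambda)\le 2n$.
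\end{abstract}

\section{Introduction}

In \emph{abstract argumentation} \cite{dung}, the acceptability of an argument is determined by its relations to other arguments. Weighted bipolar frameworks make this idea quantitative. Every argument has an initial weight, which its attackers lower and its supporters raise. Well-known semantics of this kind are DF-QuAD \cite{rago}, the Euler-based semantics \cite{amgoud} and the quadratic energy model \cite{potykaKR}. Mossakowski and Neuhaus \cite{mn} observed that they are all \emph{modular}: an update applies an aggregation function followed by an influence function.

In cyclic graphs, the final strength values are limits of repeated updates. The main result of Potyka \cite{potyka} says that the limit exists if the product of the Lipschitz constants of the two functions is at most some $\lambda<1$ at every argument. It also says that $\log\epsilon/\log\lambda$ updates give accuracy $\epsilon$. For $n$ arguments and $m$ edges, this amounts to time
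\[
O\Big((n+m)\cdot\frac{\log(1/\epsilon)}{1-\lambda}\Big).
\]
As explained in \cite{potyka}, small Lipschitz constants keep strength values near the initial weights. One therefore wants $\lambda$ close to $1$, which is where the bound deteriorates. By a recent result of OpenAI, presented by Fearnley \cite{fearnley}, fixed points of arbitrary maximum-norm contractions can be approximated in time polynomial in $n$, $\log(1/\epsilon)$ and $\log(1/(1-\lambda))$. This repairs the dependence on $\lambda$, but the guarantee is no longer linear in the size of the graph.

We will show that both advantages can be had together for sum and product aggregation, and thus for all three semantics above. For every Lipschitz-continuous influence function, the final strength values can be approximated in expected time
\[
(n+m)\cdot\log^{O(1)}\frac{n}{(1-\lambda)\,\epsilon},
\]
where we count arithmetic operations and function evaluations. Since the graph has to be read, this is optimal up to the logarithmic factors. The influence function need not be monotone or differentiable and is accessed only through its values. Our main result, Theorem~\ref{thm:main}, also replaces $\lambda<1$ with a weaker spectral condition on edgewise Lipschitz constants. Under this condition, it applies to arbitrary aggregation functions if the indegree is bounded.

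The idea is to smooth the update function and to remove the smoothing gradually, while Newton's method tracks the fixed point. We construct a smoothing for which the number of Newton steps is polylogarithmic in $1/(1-\lambda)$ and $1/\epsilon$ and does not depend on $n$. Each step is a sparse linear system that known solvers handle in nearly linear time. We do not obtain the improved bound for top aggregation under the condition $\lambda<1$ alone. In that case, we show that polylogarithmically many efficiently parallelizable steps cannot suffice unless $\mathrm{NC}=\mathrm{P}$.

\section{BAGs and Modular Semantics}

We use the setting of \cite{mn,potyka}.

\begin{definition}[BAG]
A \emph{weighted bipolar argumentation graph (BAG)} $\bag$ consists of arguments $1,\dots,n$, initial weights $w\in[0,1]^n$ and two disjoint binary relations on the arguments, \emph{attack} and \emph{support}.
\end{definition}

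We write $m$ for the total number of attacks and supports. The \emph{parent vector} $g_i$ has entry $g_{ij}=-1$ if $j$ attacks $i$, $g_{ij}=1$ if $j$ supports $i$, and $g_{ij}=0$ otherwise. The \emph{indegree} of $i$ is its number of parents $\sum_j|g_{ij}|$.

Throughout, $\|\cdot\|$ is the maximum norm of a vector or the largest absolute row sum of a matrix, and Lipschitz constants refer to this norm. By $\sn{\cdot}$ we denote the sum of the absolute values of all entries of a vector or matrix. Inequalities and absolute values of vectors and matrices are taken entrywise, $\one$ is the all-ones vector, and $\rho$ is the spectral radius.

\begin{definition}[Basic Modular Semantics \cite{potyka}]
A \emph{basic modular semantics} $\Deg$ is given by
\begin{enumerate}
\item \emph{aggregation functions} $\alpha_g:[0,1]^n\to\R$ for $g\in\{-1,0,1\}^n$ with Lipschitz constants $\lambda^\alpha_g$, such that $\alpha_0=0$ and $\alpha_g(s)$ depends only on the $s_j$ with $g_j\ne0$,
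\item \emph{influence functions} $\iota_w:\R\to[0,1]$ for $w\in[0,1]$ with Lipschitz constants $\lambda^\iota_w$, such that $\iota_w(0)=w$.
\end{enumerate}
Its \emph{update function} on $\bag$ is the map $f:[0,1]^n\to[0,1]^n$ with $f_i=\iota_{w_i}\circ\alpha_{g_i}$. The vector of \emph{final strength values} is $\Deg(\bag)=\lim_{k\to\infty}f^k(w)$, provided that the limit exists.
\end{definition}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Aggregation & $\alpha_g(s)$ & $\lambda^\alpha_g$\\
\midrule
Sum & $\sum_j g_js_j$ & $\sn{g}$\\
Product & $\prod_{g_j=-1}(1-s_j)-\prod_{g_j=1}(1-s_j)$ & $\sn{g}$\\
Top & $\max_{g_j=1}s_j-\max_{g_j=-1}s_j$ & $\min\{2,\sn{g}\}$\\
\midrule
Influence & $\iota_w(a)$ & $\lambda^\iota_w$\\
\midrule
Linear($\kappa$) & $w-\frac{w}{\kappa}(-a)_++\frac{1-w}{\kappa}a_+$ & $\frac1\kappa\max\{w,1-w\}$\\
Euler-based & $1-\frac{1-w^2}{1+we^a}$ & $\frac{1-w^2}{4}$\\
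2-Max($\kappa$) & $w-w\frac{(-a)_+^2}{\kappa^2+a^2}+(1-w)\frac{a_+^2}{\kappa^2+a^2}$ & $\frac{3\sqrt3}{8\kappa}\max\{w,1-w\}$\\
\bottomrule
\end{tabular}
\caption{Common building blocks. Here $a_+=\max\{0,a\}$, an empty maximum is $0$, and Linear($\kappa$) is extended by constants outside $[-\kappa,\kappa]$.}
\label{tab:blocks}
\end{table}

Table~\ref{tab:blocks} lists the usual building blocks. DF-QuAD with conservativeness $\kappa\ge1$, written DFQ($\kappa$), combines Product with Linear($\kappa$). The Euler-based semantics combines Sum with the Euler-based influence function. The quadratic energy model QE($\kappa$) combines Sum with 2-Max($\kappa$).

We measure time by counting comparisons, arithmetic operations on real numbers (including $\exp$ and $\ln$) and evaluations of influence functions. When we consider arbitrary aggregation functions on graphs of bounded indegree, an evaluation of such a function also counts as one operation.

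\section{Convergence and Conditioning}

Our starting point is the following guarantee.

\begin{proposition}[{\cite[Proposition 3.3]{potyka}}]
\label{prop:old}
Let $\lambda_{\bag,S}=\max_i\lambda^\alpha_{g_i}\lambda^\iota_{w_i}$. If $\lambda_{\bag,S}<1$, then $s^*=\Deg(\bag)$ exists and is the only fixed point of $f$. Moreover, $\|f^k(w)-s^*\|\le\epsilon$ whenever $k>\log\epsilon/\log\lambda_{\bag,S}$.
\end{proposition}

A better analysis of the same iteration cannot improve the order of this bound.

\begin{example}
Let two arguments with weights $\lambda$ and $\lambda^2$ attack each other, where $3/4\le\lambda<1$. Under DFQ(1), we have $f(s)=(\lambda(1-s_2),\lambda^2(1-s_1))$ and $\lambda_{\bag,S}=\lambda$. The initial error of the first argument is $w_1-s_1^*=\lambda^3/(1+\lambda+\lambda^2)$, and two updates multiply it by $\lambda^3$. After $2k$ updates, it is still at least $\lambda^{3k+3}/3$.
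\end{example}

It will be useful to record a Lipschitz constant for every edge.

\begin{definition}[Gain Matrix]
A \emph{gain matrix} is a non-negative $n\times n$ matrix $L$ such that $L_{ij}=0$ whenever $g_{ij}=0$, and $|f(s)-f(s')|\le L\,|s-s'|$ for all $s,s'\in[0,1]^n$.
\end{definition}

Every basic modular semantics has a gain matrix, for instance $L_{ij}=\lambda^\alpha_{g_i}\lambda^\iota_{w_i}|g_{ij}|$. Sum and Product satisfy $|\partial_j\alpha_g|\le|g_j|$ on $[0,1]^n$, so for them we can use the \emph{standard gain matrix}
\[
L_{ij}=\lambda^\iota_{w_i}|g_{ij}|.
\]
The gradient of both functions tends to $g$ as $s\to0$. Hence no Lipschitz constant $\lambda^\alpha_g$ is smaller than the indegree, and the standard gain matrix satisfies $\|L\|\le\lambda_{\bag,S}$. For Sum and Product, the assumption of Proposition~\ref{prop:old} therefore implies
\[
\rho(L)<1\qquad\text{and}\qquad\|(I-L)^{-1}\|\le\frac1{1-\lambda_{\bag,S}}.
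\]
We will assume only $\rho(L)<1$ and use $\|(I-L)^{-1}\|$ as a condition number. The assumption is strictly weaker. For example, let one argument be in mutual attack with $k$ others, and let all weights be $1$. Then DFQ($\kappa$) has $\lambda_{\bag,S}=k/\kappa$, but $\rho(L)=\sqrt k/\kappa$.

The one algorithmic result that we take from the literature is the M-matrix solver of Ahmadinejad, Jambulapati, Saberi and Sidford \cite{ajss}, which builds on the directed Laplacian solver of Cohen et al.\ \cite{cohen}.

\begin{lemma}[Linear Systems \cite{ajss,cohen}]
\label{lem:solver}
Let $J$ be an $n\times n$ matrix with at most $m$ non-zero entries and $\rho(|J|)<1$. Given $K\ge\max\{2,\|(I-|J|)^{-1}\|\}$, $r\in\R^n$ and $\xi\in(0,1/2]$, a randomized algorithm finds $y$ with $\|(I-J)y-r\|\le\xi\|r\|$ in expected time $(n+m)\log^{O(1)}(nK/\xi)$.
\end{lemma}

The published result concerns $J\ge0$, measures the residual in the Euclidean norm and holds with high probability. The form above follows in the usual way. Changing norms costs factors of at most $n$ inside the logarithm. The residual can be checked in linear time, so failed runs can be repeated. If $J=J_+-J_-$ has entries of both signs, we use the non-negative matrix $\left(\begin{smallmatrix}J_+&J_-\\J_-&J_+\end{smallmatrix}\right)$, whose powers have the same row sums as those of $|J|$. We solve for the right-hand side $(r,0)$ and subtract the second half of the solution from the first.

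Convergence under the spectral condition is classical \cite{ortega}. It follows from a change of scale that we will need for our algorithm as well. For $v\ge\one$, let $v\circ x=(v_jx_j)_j$ and
\begin{equation}
\label{eq:scaled}
X=\prod_{j=1}^n[0,1/v_j],\qquad F:X\to X,\qquad F_i(x)=\frac{f_i(v\circ x)}{v_i}.
\end{equation}

\begin{proposition}[Rescaling]
\label{prop:scale}
Let $L$ be a gain matrix with $\rho(L)<1$ and let $K\ge\max\{2,\|(I-L)^{-1}\|\}$. One application of Lemma~\ref{lem:solver} yields a vector $v$ with $\one\le v\le3K\one$ and
\begin{equation}
\label{eq:v}
Lv\le(1-\gamma)v
\end{equation}
for $\gamma=1/(3K)$. Whenever $v\ge\one$ and $\gamma\in(0,1/2]$ satisfy \eqref{eq:v}, the map $F$ has Lipschitz constant $1-\gamma$. If $x^*$ is its fixed point, then $\Deg(\bag)=v\circ x^*$, and this is the only fixed point of $f$.
\end{proposition}

\begin{proof}
With $J=L$, $r=2\cdot\one$ and $\xi=1/2$, we obtain $v$ such that $\one\le(I-L)v\le3\cdot\one$. Multiplying by $(I-L)^{-1}=\sum_kL^k\ge I$ gives $\one\le v\le3K\one$. Hence $Lv\le v-\one\le(1-\gamma)v$.

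By \eqref{eq:v}, $|F_i(x)-F_i(y)|\le\sum_jL_{ij}v_j|x_j-y_j|/v_i\le(1-\gamma)\|x-y\|$. The contraction principle shows that the iterates of $F$ converge to its unique fixed point from every start. The bijection $x\mapsto v\circ x$ transfers this to $f$.
\end{proof}

\section{Smoothed Modular Semantics}

In this section, $X\subseteq[0,1]^n$ is a box, $\gamma\in(0,1/2]$, and $F:X\to X$ has Lipschitz constant $1-\gamma$ and fixed point $x^*$. We define the \emph{slack} of a differentiable real function $\psi$ at $x$ as
\[
\slk\psi(x)=1-\sn{\nabla\psi(x)}.
\]
Intuitively, the slack of $F_i$ is the fraction of an incoming error that argument $i$ absorbs. A perturbation of $F$ can in general be amplified by $1/\gamma$. The first item below, a weighted form of Varah's bound \cite{varah}, shows that this factor disappears when perturbations are measured relative to the slack.

\begin{lemma}[Slack Estimates]
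\label{lem:slack}
\leavevmode
\begin{enumerate}
\item Let $J$ be a square matrix whose rows satisfy $\sn{J_i}<1$. If $|((I-J)y)_i|\le c\,(1-\sn{J_i})$ for all $i$, then $\|y\|\le c$.
\item Let $\psi$ be twice continuously differentiable on a convex set, and let $\sn{\nabla^2\psi}\le\slk\psi/\delta$ there for some $\delta>0$. Then all $x,y$ in this set satisfy
\[
\sn{\nabla\psi(y)-\nabla\psi(x)}\le\big(e^{\|y-x\|/\delta}-1\big)\slk\psi(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Choose $i$ with $|y_i|=\|y\|$. Then $|((I-J)y)_i|\ge(1-\sn{J_i})\|y\|$.

2. Let $x_t=x+t(y-x)$ and $G(t)=\slk\psi(x)+\sn{\nabla\psi(x_t)-\nabla\psi(x)}$. The triangle inequality gives $\slk\psi(x_t)\le G(t)$. Therefore $G(t)\le G(0)+\frac{\|y-x\|}{\delta}\int_0^tG(u)\,du$, and Gr\"onwall's inequality yields $G(1)\le e^{\|y-x\|/\delta}G(0)$.
\end{proof}

We now ask for a family of smooth maps whose curvature and whose change along the family are both bounded by the slack. A superscript $\delta$ always denotes a smoothing parameter.

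\begin{definition}[Smoothing]
\label{def:smoothing}
Let $B\ge1$. A \emph{$B$-smoothing} of $F$ is a family of maps $F^\delta:X\to X$, $\delta>0$, that is twice continuously differentiable in $x$, is continuously differentiable in $(x,\delta)$, converges pointwise to $F$ as $\delta\to0$, and satisfies for all $i$, $x$ and $\delta$
\begin{itemize}
\item $\slk F_i^\delta(x)\ge\gamma$, \hfill(Contraction)
\item $\sn{\nabla^2F_i^\delta(x)}\le\slk F_i^\delta(x)/\delta$, \hfill(Curvature)
\item $|\partial_\delta F_i^\delta(x)|\le B\cdot\slk F_i^\delta(x)$. \hfill(Drift)
\end{itemize}
An \emph{estimate} at $(x,\delta)$ consists of a vector $p$ and a matrix $J$ such that for all $i$
\[
|p_i-F_i^\delta(x)|\le\frac{\delta}{100}\slk F_i^\delta(x),\qquad
\sn{J_i-\nabla F_i^\delta(x)}\le\frac1{10}\slk F_i^\delta(x).
\]
\end{definition}

\begin{proposition}[Convergence of Smoothed Newton Steps]
\label{prop:newton}
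Given a $B$-smoothing of $F$ and $\epsilon\in(0,1)$, consider the following algorithm:
\begin{enumerate}
\item Choose any $x\in X$ and set $\delta\leftarrow10$.
\item Compute an estimate $(p,J)$ at $(x,\delta)$ and a vector $y$ with
\[
\|(I-J)y-(p-x)\|\le\gamma\delta/100.
\]
\item Replace $x$ with $x+y$, clipped coordinatewise to $X$, and set $\delta\leftarrow(1-\frac1{22B})\delta$.
\item Return $x$ if $2B\delta\le\epsilon$, and go to step 2 otherwise.
\end{enumerate}
The algorithm stops after at most $\lceil22B\ln(20B/\epsilon)\rceil$ rounds, and its output satisfies $\|x-x^*\|\le\epsilon$. In step 2, we always have $\|J\|\le1-0.9\gamma$, $\|p-x\|\le2$ and $\delta>\epsilon/(2B)$.
\end{proposition}

\begin{proof}
The number of rounds and the bounds in the last sentence follow directly from the algorithm and Definition~\ref{def:smoothing}. It remains to bound the error.

Put $F^0=F$. Each $F^\delta$ has Lipschitz constant $1-\gamma$ and hence a unique fixed point $z(\delta)\in X$. We first show that
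\begin{equation}
\label{eq:path}
\|z(\delta)-z(\delta')\|\le B\,|\delta-\delta'|\qquad\text{for all }\delta,\delta'\ge0.
\end{equation}
Slacks are at most $1$, so Drift gives $\|F^\delta(x)-F^{\delta'}(x)\|\le B|\delta-\delta'|$. Consequently, $z$ is Lipschitz-continuous with constant $B/\gamma$. At almost every $\delta$, we may therefore differentiate $z(\delta)=F^\delta(z(\delta))$ and obtain $(I-\nabla F^\delta(z))\,z'=\partial_\delta F^\delta(z)$, where $\nabla F^\delta$ is the Jacobian matrix. Drift and Lemma~\ref{lem:slack}(1) imply $\|z'\|\le B$. Integration gives \eqref{eq:path}.

Next, we show that the algorithm maintains the invariant $\|x-z(\delta)\|\le\delta/10$. It holds initially because $X$ has diameter at most $1$. Assume that it holds before step 2. Write $z=z(\delta)$, $r=\delta/10$ and $d_i=\slk F_i^\delta(x)$. Using $z=F^\delta(z)$, we have
\begin{align*}
(I-J)(x+y-z)={}&\big[(I-J)y-(p-x)\big]+\big[p-F^\delta(x)\big]+\big[(J-\nabla F^\delta(x))(z-x)\big]\\
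&+\big[F^\delta(x)+\nabla F^\delta(x)(z-x)-F^\delta(z)\big].
\end{align*}
The $i$-th component of each of the first three brackets has absolute value at most $0.1\,rd_i$. By Curvature and Lemma~\ref{lem:slack}(2), applied along the segment from $x$ to $z$, the last bracket contributes at most $(e^{0.1}-1)rd_i\le0.11\,rd_i$. Since $1-\sn{J_i}\ge0.9\,d_i$, Lemma~\ref{lem:slack}(1) gives
\[
\|x+y-z\|\le\frac{0.41}{0.9}\,r\le\frac{\delta}{20}.
\]
Clipping does not increase the distance to $z\in X$. Let $\delta'=(1-\frac1{22B})\delta$. By \eqref{eq:path}, the distance from the new point to $z(\delta')$ is at most
\[
\frac\delta{20}+\frac\delta{22}=\frac{21}{22}\cdot\frac\delta{10}\le\frac{\delta'}{10}.
\]
This proves the invariant. At termination, \eqref{eq:path} with $z(0)=x^*$ yields $\|x-x^*\|\le\delta/10+B\delta\le\epsilon$.
\end{proof}

The number of rounds depends on $\gamma$ only through $B$. The rest of this section provides the parts for a smoothing in which $B$ is of the order of
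\[
b=\ln(2/\gamma)>1.
\]

\subsection{Smoothing Influence Functions}

We average the function over Laplace noise. Roughly speaking, a smoothed function with little slack must have almost maximal slope on most of the region that the noise explores. It is then almost affine there, so it has little curvature and is hardly changed by more noise. Influence functions need only dimension $d=1$. We will use larger $d$ for arbitrary aggregation functions.

\begin{lemma}[Laplace Smoothing]
\label{lem:laplace}
Let $\varphi:\R^d\to[0,1]$ satisfy $|\varphi(a)-\varphi(a')|\le\sum_j\ell_j|a_j-a_j'|$, where $\ell_j\ge0$ and $\sum_j\ell_j\le1-\gamma$. Let $Z_1,\dots,Z_d$ be independent with density $e^{-|t|}/2$, and put $\varphi^\delta(a)=\E\,\varphi(a+\delta Z)$ for $\delta>0$. Then $\varphi^\delta$ is twice continuously differentiable in $a$ and continuously differentiable in $(a,\delta)$, and $|\varphi^\delta-\varphi|\le\delta$. Furthermore, with $S=\slk\varphi^\delta(a)$:
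\begin{enumerate}
\item $S\ge\gamma$ and $\sn{\nabla^2\varphi^\delta(a)}\le dS/\delta$.
\item $|\partial_\delta\varphi^\delta(a)|\le bS$.
\item For fixed $d$ and $\eta\in(0,1)$, we can compute $\varphi^\delta(a)$ up to error $\eta\delta S$, and $\nabla\varphi^\delta(a)$ up to error $\eta S$ in the norm $\sn{\cdot}$, with $O(b^d)$ operations and evaluations of $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We will use that $\E Z_j=0$ and $\E(|Z_j|-t)_+=e^{-t}$ for $t\ge0$. In particular, $|\varphi^\delta-\varphi|\le\delta\sum_j\ell_j\le\delta$. The function $\varphi$ is differentiable almost everywhere, with $|\partial_j\varphi|\le\ell_j$. Dominated convergence gives
\[
\partial_j\varphi^\delta(a)=\E\,\partial_j\varphi(a+\delta Z),\qquad
\partial_\delta\varphi^\delta(a)=\sum_j\E\big[Z_j\,\partial_j\varphi(a+\delta Z)\big].
\]
For every bounded measurable $u$, differentiating the density of $a+\delta Z$ gives
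\begin{equation}
\label{eq:density}
\frac{\partial}{\partial a_k}\E\,u(a+\delta Z)=\frac1\delta\,\E\big[\operatorname{sgn}(Z_k)\,u(a+\delta Z)\big].
\end{equation}
All these expressions are integrals of a bounded function against a kernel that depends continuously on $(a,\delta)$ in $L^1$. This proves the differentiability claims.

Now fix $a$ and $\delta$. Choose $\sigma_j\in\{-1,1\}$ with $\sigma_j\partial_j\varphi^\delta(a)\ge0$ and let $u_j=\ell_j-\sigma_j\partial_j\varphi$. Then $0\le u_j\le2\ell_j$ almost everywhere, and
\begin{equation}
\label{eq:deficit}
0\le\sum_j\E\,u_j(a+\delta Z)=\sum_j\ell_j-\sn{\nabla\varphi^\delta(a)}\le S-\gamma.
\end{equation}

1. The bound $S\ge\gamma$ is contained in \eqref{eq:deficit}. Applying \eqref{eq:density} to $u_j\ge0$ gives $|\partial_k\partial_j\varphi^\delta(a)|\le\E\,u_j(a+\delta Z)/\delta$. Summing over $j$ and $k$ proves the claim.

2. Since $\E Z_j=0$, we have $\partial_\delta\varphi^\delta(a)=-\sum_j\sigma_j\E[Z_ju_j(a+\delta Z)]$. With $|Z_j|\le b+(|Z_j|-b)_+$ and \eqref{eq:deficit}, we get
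\[
|\partial_\delta\varphi^\delta(a)|\le b(S-\gamma)+2e^{-b}\sum_j\ell_j\le b(S-\gamma)+\gamma\le bS.
\]

3. Put $\tau=\eta/(4d^2)$ and $h=\eta\tau/(42d)$. Let $T$ be the least multiple of $h$ with $T\ge h+\ln(1/(h\gamma))$. Obtain $Z'$ by rounding each coordinate of $Z$ to the nearest multiple of $h$, and obtain $Z''$ by clipping $Z'$ to $[-T,T]^d$. The vector $Z''$ takes $(2T/h+1)^d=O(b^d)$ values with explicit probabilities. So we can compute $\E\,\varphi(a+\delta Z'')$ within the stated time. We claim that
\begin{equation}
\label{eq:quad}
|\E\,\varphi(a+\delta Z'')-\varphi^\delta(a)|\le7h\delta S.
\end{equation}

To bound the effect of rounding, let $U(y)=\sum_j\sigma_j\ell_jy_j-\varphi(y)$. This function does not decrease when $y_j$ moves in direction $\sigma_j$, and $\sigma_j\partial_jU=u_j$. Hence both $U(a+\delta Z)$ and $U(a+\delta Z')$ lie between $U(a+\delta(Z-h\sigma))$ and $U(a+\delta(Z+h\sigma))$. By symmetry, $\E Z'=\E Z=0$, so the linear part of $U$ has the same expectation in both cases. Therefore
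\[
|\E\,\varphi(a+\delta Z')-\varphi^\delta(a)|
\le\delta\int_{-h}^h\sum_j\E\,u_j\big(a+\delta(Z+t\sigma)\big)\,dt
\le2h\delta e^{dh}S\le6h\delta S.
\]
Here we used \eqref{eq:deficit}, $dh\le1$, and that the density of $Z+t\sigma$ is at most $e^{d|t|}$ times that of $Z$. For clipping, we have $\E|Z_j'-Z_j''|\le\E(|Z_j|+h-T)_+\le h\gamma$. So clipping changes the expectation by at most $h\delta\gamma\le h\delta S$. This proves \eqref{eq:quad}, and since $7h\le\eta$, the value is accurate enough.

To estimate $\partial_j\varphi^\delta(a)$, we increase $a_j$ by $\tau\delta$ and take the difference quotient of the two approximate values. By item 1, Lemma~\ref{lem:slack}(2) applies with $\delta/d$ in place of $\delta$. On the segment between the two points, the gradient thus differs from $\nabla\varphi^\delta(a)$ by at most $(e^{d\tau}-1)S\le2d\tau S$. In particular, the slack at the second point is at most $2S$. Using \eqref{eq:quad} at both points, the quotient has error at most $(21h/\tau+2d\tau)S=\eta S/d$. Summing over $j$ completes the proof.
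\end{proof}

\subsection{Smoothing Aggregation Functions}

Lemma~\ref{lem:laplace} is too expensive for an aggregation function with many parents, so we treat Sum and Product directly. Sum is linear and needs no change. Product is smooth, but it can have curvature at $s=0$, where it has no slack. We create the missing slack by shrinking its attack and support parts slightly.

\begin{lemma}[Smoothing Sum and Product]
\label{lem:agg}
Let $\alpha_g$ be Sum or Product with $g\ne0$. Let $v\ge\one$, let $X$ be as in \eqref{eq:scaled}, and put $V=\sum_j|g_j|v_j$. There are functions $A^\delta:X\to\R$, smooth in $(x,\delta)$ for $\delta\ge0$, such that $A^0(x)=\alpha_g(v\circ x)/V$ and, for $\delta>0$,
\[
\slk A^\delta\ge0,\qquad\sn{\nabla^2A^\delta}\le\slk A^\delta/\delta,\qquad|\partial_\delta A^\delta|\le2\slk A^\delta.
\]
The value and the gradient of $A^\delta$ can be computed in time linear in the number of parents.
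\end{lemma}

\begin{proof}
Sum: Let $A^\delta=A^0$. This function is linear with slack $0$, so all claims hold.

Product: Write $s=v\circ x$, and let $P_+$ and $P_-$ be the sets of supporters and attackers. For $P\in\{P_+,P_-\}$, define
\[
q_P=1-\prod_{j\in P}(1-s_j),\qquad V_P=\sum_{j\in P}v_j,\qquad
c_P=2\Big(V_P-\max_{j\in P}v_j\Big),\qquad\mu_P=\frac1{1+c_P\delta}.
\]
For $P=\emptyset$, the first three quantities are $0$. We have $\alpha_g(s)=q_{P_+}-q_{P_-}$ and set
\[
A^\delta(x)=\big(\mu_{P_+}q_{P_+}-\mu_{P_-}q_{P_-}\big)/V.
\]
For $j\in P$, let $Q_j=\prod_{k\in P\setminus\{j\}}(1-s_k)\in[0,1]$. Then $\partial q_P/\partial x_j=v_jQ_j$, and all $Q_j$ can be found in linear time from prefix and suffix products. It follows that
\[
V\cdot\slk A^\delta(x)=E_{P_+}+E_{P_-},\qquad\text{where }E_P=\sum_{j\in P}v_j(1-\mu_PQ_j)\ge0.
\]
It suffices to show $\sn{\nabla^2(\mu_Pq_P)}\le E_P/\delta$ and $|\partial_\delta(\mu_Pq_P)|\le2E_P$.

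The second derivative of $q_P$ with respect to $x_j$ and $x_k$ vanishes for $j=k$ and has absolute value at most $v_jv_k$ for distinct $j,k\in P$. Hence
\[
\sn{\nabla^2(\mu_Pq_P)}\le\mu_P\Big(V_P^2-\max_{j\in P}v_j^2\Big)\le\mu_Pc_PV_P=\frac{(1-\mu_P)V_P}{\delta}\le\frac{E_P}{\delta}.
\]

For the other bound, consider independent events with probabilities $s_k$, $k\in P$. Then $q_P$ is the probability that some event occurs, and $1-Q_j$ is the probability that some event other than the $j$-th occurs. If event $k$ occurs, the latter happens for all $j\ne k$, and these $j$ have total weight $V_P-v_k\ge c_P/2$. Taking expectations gives $\sum_{j\in P}v_j(1-Q_j)\ge c_Pq_P/2$. Therefore
\[
|\partial_\delta(\mu_Pq_P)|=c_P\mu_P^2q_P\le2\sum_{j\in P}v_j(1-Q_j)\le2E_P.\qedhere
\]
\end{proof}

\section{Computing Strength Values in Nearly Linear Time}

We can now put the parts together.

\begin{theorem}[Convergence and Nearly Linear Complexity]
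\label{thm:main}
Let $\Deg$ be a basic modular semantics, let $\bag$ be a BAG with $n$ arguments and $m$ edges, and let $L$ be a gain matrix with $\rho(L)<1$. Assume that
\begin{enumerate}
\item[(a)] the aggregation function is Sum or Product and $L$ is the standard gain matrix, or
\item[(b)] all indegrees are at most a constant $D\ge1$.
\end{enumerate}
Then $s^*=\Deg(\bag)$ exists and is the only fixed point of the update function. Given $L$, a number $K\ge\max\{2,\|(I-L)^{-1}\|\}$ and $\epsilon\in(0,1/2]$, a vector $s$ with $\|s-s^*\|\le\epsilon$ can be computed by approximately solving $O(\log K\cdot\log(K/\epsilon))$ linear systems with at most $n+m$ non-zero coefficients each. The total expected time is
\[
(n+m)\log^{O(1)}(nK/\epsilon).
\]
The hidden constants, including the exponent, are absolute in case (a) and depend only on $D$ in case (b).

In particular, if Sum or Product is used and $\lambda=\lambda_{\bag,S}<1$, the expected time is $(n+m)\log^{O(1)}\frac{n}{(1-\lambda)\epsilon}$, and $\lceil44\,b\ln(40\,b/\epsilon)\rceil$ linear systems suffice, where $b=\ln\frac4{1-\lambda}$.
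\end{theorem}

\begin{proof}
Proposition~\ref{prop:scale} gives existence and uniqueness, together with $v$ and $\gamma=1/(3K)$ satisfying \eqref{eq:v}. Let $F$ and $X$ be as in \eqref{eq:scaled} and let $b=\ln(2/\gamma)$. We construct a smoothing of $F$ one component at a time. If $i$ has no parents, then $F_i$ is constant and we let $F_i^\delta=F_i$. Now assume that $i$ has parents.

Case (a): Take $V$ and $A^\delta$ from Lemma~\ref{lem:agg} for $g=g_i$, and let $\varphi(a)=\iota_{w_i}(Va)/v_i$. Then $F_i=\varphi\circ A^0$, and $\varphi$ has Lipschitz constant $\lambda^\iota_{w_i}V/v_i=(Lv)_i/v_i\le1-\gamma$. We apply Lemma~\ref{lem:laplace} with $d=1$ and define
\[
F_i^\delta=\varphi^\delta\circ A^\delta.
\]
This function takes values in $[0,1/v_i]$, is as differentiable as required and tends to $F_i$ as $\delta\to0$. Fix $x$ and write $a=A^\delta(x)$ and $\pi=|(\varphi^\delta)'(a)|$. The chain rule gives
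\begin{equation}
\label{eq:split}
\slk F_i^\delta(x)=1-\pi\sn{\nabla A^\delta(x)}=\slk\varphi^\delta(a)+\pi\slk A^\delta(x).
\end{equation}
This implies Contraction. Combining \eqref{eq:split} with Lemmas~\ref{lem:laplace} and~\ref{lem:agg} and with $\sn{\nabla A^\delta}\le1$, we also get
\begin{align*}
\sn{\nabla^2F_i^\delta(x)}&\le|(\varphi^\delta)''(a)|\,\sn{\nabla A^\delta(x)}^2+\pi\sn{\nabla^2A^\delta(x)}\le\slk F_i^\delta(x)/\delta,\\
|\partial_\delta F_i^\delta(x)|&\le b\slk\varphi^\delta(a)+2\pi\slk A^\delta(x)\le2b\slk F_i^\delta(x).
\end{align*}
So we have a $B$-smoothing with $B=2b$. To obtain an estimate, we compute $a$ and $\nabla A^\delta(x)$ and use Lemma~\ref{lem:laplace}(3) with $\eta=1/100$. We let $p_i$ be the approximate value, and we let $J_i$ be the approximate derivative times $\nabla A^\delta(x)$. The errors are small enough because $\slk\varphi^\delta(a)\le\slk F_i^\delta(x)$ by \eqref{eq:split}. An estimate for all arguments takes time $O(m+nb)$.

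Case (b): Let $d\le D$ be the indegree of $i$. We regard $F_i$ as a function $\varphi$ of the $d$ parent coordinates and extend it to $\R^d$ by clipping each $x_j$ to $[0,1/v_j]$. By \eqref{eq:v}, Lemma~\ref{lem:laplace} applies with $\ell_j=L_{ij}v_j/v_i$. Let $F_i^\delta=\varphi^{D\delta}$, which again takes values in $[0,1/v_i]$. Items 1 and 2 of the lemma show that this is a $B$-smoothing with $B=Db$. Item 3 with $\eta=1/(100D)$ provides an estimate for all arguments in time $O(nb^D)$.

In both cases, we run the algorithm from Proposition~\ref{prop:newton} with accuracy $\epsilon/\|v\|$ and return $s=v\circ x$. Then $\|s-s^*\|\le\epsilon$. Since $B=O(\log K)$ and $\|v\|\le3K$, there are $O(\log K\cdot\log(K/\epsilon))$ rounds. In each round, $J$ has at most $m$ non-zero entries and $\|J\|\le1-0.9\gamma$, so $\rho(|J|)<1$ and $\|(I-|J|)^{-1}\|\le2/\gamma$. Lemma~\ref{lem:solver} with $\xi=\gamma\delta/200$ therefore yields the vector $y$ of step 2. As $\delta>\epsilon/(6BK)$, this takes expected time $(n+m)\log^{O(1)}(nK/\epsilon)$. Summing over the rounds proves the time bound.

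Finally, let Sum or Product be used and let $\lambda<1$. The standard gain matrix has $\|L\|\le\lambda$, so we may take $K=2/(1-\lambda)$. Moreover, \eqref{eq:v} holds for $v=\one$ and $\gamma=(1-\lambda)/2$, so no linear system is needed for rescaling. With these values, $b=\ln\frac4{1-\lambda}$, and Proposition~\ref{prop:newton} with $B=2b$ gives the stated number of rounds.
\end{proof}

Randomness is used only inside the linear solver and affects only the runtime. Substituting the constants from Table~\ref{tab:blocks} into the last part of the theorem gives the following guarantees.

\begin{corollary}
Let $\bag$ have maximum indegree $D$, which need not be constant, and let $\gamma\in(0,1)$. The final strength values can be approximated within $\epsilon\in(0,1/2]$ in expected time $(n+m)\log^{O(1)}(n/(\gamma\epsilon))$
\begin{itemize}
\item for DFQ($\kappa$) if $D\le(1-\gamma)\kappa$,
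\item for QE($\kappa$) if $D\le(1-\gamma)\frac{8\kappa}{3\sqrt3}$,
\item for the Euler-based semantics if $D(1-w_i^2)\le4(1-\gamma)$ for all $i$.
\end{itemize}
\end{corollary}

At $\lambda_{\bag,S}=1$, the iteration may diverge. We can still find strength values that almost satisfy the update equations.

\begin{corollary}[Boundary Case]
If Sum or Product is used and $\lambda_{\bag,S}\le1$, then for every $\epsilon\in(0,1/2]$ a vector $s\in[0,1]^n$ with $\|f(s)-s\|\le\epsilon$ can be computed in expected time $(n+m)\log^{O(1)}(n/\epsilon)$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} does not use $\iota_w(0)=w$. We can thus apply it to $(1-\epsilon/2)f$ and compute $s\in[0,1]^n$ within $\epsilon/4$ of the fixed point $s'$ of this map. Since $\|f(s')-s'\|\le\epsilon/2$ and $f$ has Lipschitz constant $1$, we get $\|f(s)-s\|\le\epsilon/4+\epsilon/2+\epsilon/4$.
\end{proof}

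The result for Sum also extends to graphs with real edge weights.

\begin{corollary}[Weighted Edges]
\label{cor:weighted}
Let $W$ be a real $n\times n$ matrix with $m$ non-zero entries and $\rho(|W|)<1$, and let $\iota_1,\dots,\iota_n:\R\to[0,1]$ have Lipschitz constant $1$. Given $K\ge\max\{2,\|(I-|W|)^{-1}\|\}$, the unique solution of the equations $s_i=\iota_i((Ws)_i)$ can be approximated within $\epsilon\in(0,1/2]$ in expected time $(n+m)\log^{O(1)}(nK/\epsilon)$.
\end{corollary}

\begin{proof}
We repeat case (a) with $L=|W|$, $V=\sum_j|W_{ij}|v_j$ and $A^\delta(x)=\sum_jW_{ij}v_jx_j/V$. This function is linear with slack $0$, so it has all the properties that we took from Lemma~\ref{lem:agg}.
\end{proof}

\subsection{Top Aggregation}

For Top, the Lipschitz constant $\lambda^\alpha_g$ can be smaller than the sum of the edgewise constants. Case (b) of Theorem~\ref{thm:main} still applies when $\rho(L)<1$, but $1/(1-\lambda_{\bag,S})$ need not control $K$. The next proposition shows that there is a computational reason for this difference.

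\begin{proposition}[Hardness for Top]
\label{prop:top}
Consider the semantics that combines Top with Linear(2). Approximating the final strength of a given argument within $1/20$ is P-hard under logspace reductions, even for BAGs with indegree at most $3$ and $\lambda_{\bag,S}\le1-1/(2n)$.
\end{proposition}

\begin{proof}
We reduce from the evaluation of a circuit with $N\ge1$ binary NOR gates, which is P-complete \cite{ghr}. Let
\[
\theta=1-\frac1{6N},\qquad t=\frac{\theta-1/2}{1+\theta}\in\Big[\frac18,\frac14\Big],\qquad\beta=\frac{\theta}{2-\theta^2}.
\]
We have $1\ge\beta\ge1-3(1-\theta)$ and hence $\beta^N\ge1/2$.

We create one \emph{unit} for every input and two units $c,c'$ for every gate $c$. Every unit $u$ gets a number $y_u$. True inputs get $1/8$ and false inputs get $-1/8$. For a gate $c$ with predecessors $c_1,c_2$, we let
\[
y_c=-\beta\max\{y_{c_1},y_{c_2}\},\qquad y_{c'}=-\theta y_c.
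\]
By induction on the depth, $|y_u|\le1/8$ for all units, $y_c$ is positive exactly if gate $c$ is true, and $|y_c|\ge\beta^N/8\ge1/16$. Put $P_c=\{c_1,c_2\}$, $Q_c=\{c'\}$ and $P_{c'}=Q_{c'}=\{c\}$. Since $\beta=\frac\theta2(1+\theta\beta)$, every non-input unit satisfies
\begin{equation}
\label{eq:gate}
y_u=-\frac\theta2\Big(\max_{p\in P_u}y_p+\min_{q\in Q_u}y_q\Big).
\end{equation}

The BAG has two arguments $u^+,u^-$ for every unit $u$. For inputs, they have no parents and weights $\frac12\pm(t+y_u)$. For the other units, $u^+$ has weight $\theta$, attackers $p^+$ for $p\in P_u$ and supporters $q^-$ for $q\in Q_u$. The argument $u^-$ has weight $1-\theta$ and the same parents with attack and support exchanged. The construction uses $y_u$ only for inputs and needs logarithmic space. All indegrees are at most $3$, and $\lambda_{\bag,S}=\theta\le1-1/(2n)$ because $n\ge4N$.

Assign strength $\frac12\pm(t+y_u)\in[0,1]$ to $u^\pm$. For a non-input unit, the aggregates at $u^+$ and $u^-$ are then $-a$ and $a$, where $a=2t+\max_{p\in P_u}y_p+\min_{q\in Q_u}y_q\ge0$. By \eqref{eq:gate} and the choice of $t$, the update of $u^+$ is $\theta-\theta a/2=\frac12+t+y_u$. The update of $u^-$ is $1-\theta+\theta a/2=\frac12-t-y_u$. So the assignment is a fixed point, and by Proposition~\ref{prop:old} it equals $\Deg(\bag)$. For the output gate $c$, comparing an approximation of the strength of $c^+$ with $\frac12+t$ reveals the value of the circuit.
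\end{proof}

Linear systems can be solved in NC \cite{csanky}. Thus, unless $\mathrm{NC}=\mathrm{P}$, these instances cannot be solved by $\log^{O(1)}(n/(1-\lambda_{\bag,S}))$ rounds of linear systems and other NC computations on numbers of polynomial length. The proposition does not exclude a fast sequential algorithm of a different kind.

\section{Related Work}

The first convergence results for modular semantics in cyclic graphs were given in \cite{mn}. They were unified in \cite{potyka} by means of the contraction principle, which also gave the runtime bound that we improve here. Alfano et al.\ \cite{alfano} recently refined the criterion for their ratio-sensitive semantics by considering strongly connected components. They also use the sharp slope $3\sqrt3/8$ from Table~\ref{tab:blocks} and give conditions based on the signs of cycles. Wang and Shen \cite{wang} obtain convergence in all graphs by moving to a different, bilateral type of semantics. These results address whether a limit exists. Our contribution concerns the cost of computing it. In particular, the sufficiency of $\rho(L)<1$ for convergence is an instance of the classical theory of P-contractions \cite{ortega}.

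For general maximum-norm contractions, Chen, Li and Yannakakis \cite{cly} showed that polynomially many function evaluations suffice. Soleymani and Farina \cite{sf} gave a quasi-polynomial time algorithm, and Fearnley \cite{fearnley} presents a polynomial-time algorithm that follows from work of OpenAI. These algorithms apply to every semantics covered by Proposition~\ref{prop:old}, including those based on Top. Theorem~\ref{thm:main} uses more structure and lowers the polynomial bound to a nearly linear one.

The closest fast algorithms that we know for nonlinear problems of our type require symmetry. Chen, Peng and Wang \cite{cpw} minimize quadratic functions given by undirected Laplacians under non-negativity constraints in nearly linear time. Vladu \cite{vladu} treats symmetric M-matrices with about $n^{1/3}$ interior point iterations. Corollary~\ref{cor:weighted} allows directed and signed edges and arbitrary Lipschitz nonlinearities. For example, it covers the optimal stopping equation $s=\max\{r,\beta Ps\}$ for rewards $r\in[0,1]^n$, a discount $\beta\in(0,1)$ and any stochastic matrix $P$, with $K=2/(1-\beta)$.

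Several ingredients of our method are borrowed. Smoothing by convolution followed by Newton steps is an established technique for complementarity problems \cite{cm}. Curvature is an analogue, for systems of equations, of generalized self-concordance \cite{bach} and of the maximum-norm stability of Hessians used in matrix scaling \cite{cmtv}. The behaviour of the Laplace density under shifts is familiar from differential privacy \cite{dwork}. What we add is a smoothing whose curvature, drift and evaluation error are all bounded by the slack of each argument, with only a logarithmic loss in the drift. This is what makes the number of linear systems independent of the size of the graph.

\section{Discussion and Future Work}

For Sum and Product, we replaced the factor $1/(1-\lambda)$ in the runtime guarantee from \cite{potyka} with a polylogarithmic one, while keeping the dependence on the size of the graph nearly linear. The semantics itself is unchanged, since smoothing serves only to find its limit. As far as asymptotic runtime is concerned, the conservativeness of DF-QuAD and the quadratic energy model can therefore be chosen very close to the threshold of the contraction criterion. The guarantee extends to the spectral condition $\rho(L)<1$ and, for bounded indegree, to all aggregation functions. In these extensions, the runtime depends on $\log\|(I-L)^{-1}\|$, which can be large even if $\rho(L)$ is small.

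Our results are asymptotic. We have not optimized the constants or implemented the algorithm, and plain iteration remains preferable when $\lambda$ is well below $1$. Proposition~\ref{prop:newton} accepts any linear solver that reaches the required residual, so experiments with standard sparse solvers are a natural next step.

It would also be interesting to know which other aggregation functions satisfy an analogue of Lemma~\ref{lem:agg}, since this would remove the indegree bound for them. Finally, we leave open whether contractive semantics based on Top admit a sequential algorithm with nearly linear runtime and polylogarithmic dependence on $1/(1-\lambda)$.

\end{document}
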